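\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Approximability of Replica Selection\\ in Virtual Clusters of Flexible Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding a virtual cluster of prescribed size in a tree network is NP-hard already with two replicas per data chunk. We ask what happens if the provider chooses the size of the cluster and a machine may process any number of chunks. The best achievable approximation ratio turns out to grow as the square of the replication factor $r\ge2$.

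Without link capacities, we approximate the bandwidth footprint within $(1+\eps)r^2$ on every tree. With link capacities and fixed $r$, we embed every feasible instance with congestion at most $(r+2)^2$. On balanced trees, the same embedding has footprint at most $(r+2)^2$ times the optimum. Recent hardness results for vertex cover imply that a factor below $r^2$ is NP-hard to achieve for either measure when $r=2$ or $r\ge4$. For $r=3$ this holds under the Unique Games Conjecture. For $\tau$ chunk types with unrestricted replication and no link capacities, the corresponding threshold is $(1\pm o(1))\ln^2\tau$, where the upper bound is randomized.
\end{abstract}

\section{Introduction}

A batch-processing job uses the datacenter network twice: its virtual machines first fetch their input, and then exchange intermediate results~\cite{mapreduce}. A \emph{virtual cluster}~\cite{oktopus} makes such a job predictable by reserving bandwidth in advance. Since the input is usually replicated, a provider who wants to keep the reservation small has to decide both where the machines run and which copy of each chunk they read.

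Fuerst, Pacut and Schmid~\cite{source} proved that this problem is NP-hard in trees of height three, even with two replicas per chunk. In their model the number of machines is part of the request, and they point out that their reduction relies on machines that receive no input at all. A provider who could resize the cluster would remove such machines. Additional machines can sit closer to the data, but the number of connections between them grows quadratically. This leads to our question: \emph{how well can a provider who may choose the size of the cluster resolve this trade-off, and how does the answer depend on the number of replicas?}

\medskip\noindent\textbf{Our Contributions.}
Suppose that each of the $\tau$ chunk types has at most $r\ge2$ replicas, and that a machine may process any number of chunks.
\begin{enumerate}
\item Without link capacities, the footprint can be approximated within $(1+\eps)r^2$ on every tree (Theorem~\ref{thm:uncap}).
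\item With link capacities and fixed $r$, every feasible instance can be embedded with congestion $(r+2)^2$. If the tree is balanced, the footprint is at the same time within $(r+2)^2$ of the optimum (Theorem~\ref{thm:cap}). Limits on the number of chunks per machine can be added, and are then exceeded by a factor of at most $r+5$ (Corollary~\ref{cor:limits}).
\item For unrestricted replication, a randomized algorithm achieves $(1+\eps)\ln^2\tau$ for both measures on every tree, up to an additive constant for the footprint and an additive logarithm of the input size for the congestion (Theorem~\ref{thm:many}).
\item Unless $\mathrm P=\mathrm{NP}$, the leading terms $r^2$ and $\ln^2\tau$ cannot be improved for either measure (Theorem~\ref{thm:hard}). For $r=2$ and $r\ge4$ this uses two recent preprints~\cite{openai,km}. For $r=3$ it assumes the Unique Games Conjecture.
\end{enumerate}
Thus two replicas, which are already enough to make exact optimization hard, do make approximation easier. Without capacities the threshold is $4$ for two replicas and $16$ for four.

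The lower bounds are short reductions, and most of the work is in the algorithms. Opening $r$ times too many machines already costs a factor $r^2$, so we cannot afford to lose any further constant factor in the number of machines when we deal with transportation and link capacities.

\section{Model}\label{sec:model}

\subsection{Background and Practical Motivation}

We use the model of~\cite{source}, in which a fat-tree is represented by a single tree of aggregated links and every pair of machines needs its own reservation. The difference is that the number of machines is chosen by the algorithm. This describes a service to which a tenant submits only a job and its input, leaving the degree of parallelism to the provider.

\subsection{Fundamental Parts}

\noindent\textbf{\emph{The Substrate Network.}}
The substrate is a rooted tree $T$ with link set $E$. Its leaves form the set $S$ of \emph{servers}, and its other vertices are \emph{switches}. We write $S_v$ for the servers in the subtree of $v$, and $\dist$ for the hop distance. The tree is \emph{balanced} if all servers have the same depth. Link $e$ has a capacity $\capa(e)\in\mathbb Q_{\ge0}\cup\{\infty\}$. Deleting $e$ splits $S$ into two sets, the \emph{sides} of $e$.

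\medskip\noindent\textbf{\emph{The Input Data.}}
There are $\tau$ \emph{chunk types}. A type $c$ is a nonempty set of at most $r$ \emph{replicas}, each stored at a given server. A server may store replicas of many types. When we speak of paths and distances, we identify a replica with its server.

\medskip\noindent\textbf{\emph{The Virtual Network.}}
An \emph{embedding} consists of a nonempty set $X\subseteq S$ of servers, each hosting one virtual machine (a \emph{node}), and an \emph{assignment}. The assignment selects for every type one replica and one node that processes it. Except in Section~\ref{sec:limits}, a node may process any number of types. We reserve bandwidth $b_1>0$ between each selected replica and its node, and bandwidth $b_2>0$ between any two nodes.

\subsection{Optimization Objective}

Let $f_e$ be the number of replica-to-node paths that use link $e$, and let $A$ be a side of $e$. The \emph{load} of $e$ is
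\[
 b_1 f_e+b_2\,|X\cap A|\,|X\setminus A| .
\]
The \emph{footprint} is the sum of all loads. We call its two parts the \emph{transportation cost} and the \emph{inter-connect cost}. An embedding has \emph{congestion} at most $\gamma$ if every link $e$ has load at most $\gamma\capa(e)$. It is \emph{feasible} if this holds for $\gamma=1$.

For vectors $p,p'\in\mathbb R_{\ge0}^S$ we write $p(A)=\sum_{s\in A}p_s$ and
\[
 \langle p,p'\rangle=\frac12\sum_{s,s'\in S}p_s\,p'_{s'}\dist(s,s'),\qquad
 I(p)=\langle p,p\rangle=\sum_{e\in E}p(A_e)\,p(S\setminus A_e),
\]
where $A_e$ is either side of $e$. The inter-connect cost is $b_2I(\one_X)$. Note that $I$ is nondecreasing in every coordinate.

\subsection{Approximation problem}

We are given an instance of encoding length $N$ that has a feasible embedding, and $\OPT$ denotes the least footprint of a feasible embedding. We want to compute, in polynomial time, an embedding of small congestion whose footprint is a small multiple of $\OPT$. An instance is \emph{uncapacitated} if all capacities are infinite.

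\section{Hardness of problem with flexible cluster size}\label{sec:hard}

We reduce from minimum vertex cover in hypergraphs. For every $\eps>0$, it is NP-hard to approximate this problem within the following factors:
\begin{itemize}
\item $2-\eps$ in graphs~\cite{openai};
\item $r-\eps$ in $r$-uniform hypergraphs with $r\ge4$, and $1+\sqrt2-\eps$ for $r=3$~\cite{km};
\item $r-\eps$ in $r$-uniform hypergraphs for every $r\ge2$, if the Unique Games Conjecture holds~\cite{kr};
\item $(1-\eps)\ln\tau$ in general hypergraphs with $\tau$ hyperedges~\cite{ds}.
\end{itemize}
The results of~\cite{km} are stated with vertex weights. For fixed $r$, these can be removed at an arbitrarily small loss in the usual way. One guesses the heaviest vertex of an optimal cover and rounds the weights to polynomially bounded positive integers. Then one replaces each vertex by as many twins as its weight, and each hyperedge by all its transversals.

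\medskip\noindent\textbf{Construction.}
Let $H$ be a hypergraph with $\nu$ vertices. A \emph{rack gadget} is a switch with one server for every vertex of $H$. It has one chunk type for every hyperedge, with a replica at each vertex of that hyperedge. We set $b_1=\nu^4$ and $b_2=1$.

The \emph{footprint instance} is a single rack gadget without capacities. The \emph{congestion instance} with parameter $k$ consists of two rack gadgets, with disjoint chunk types, below a common root. All its links have capacity $k^2$.

\medskip\noindent\textbf{Proof of correctness of construction.}
The value of $b_1$ rules out remote access, so the nodes in each rack must form a vertex cover. The inter-connect then squares the size of this cover.

\begin{theorem}\label{thm:hard}
Let $\eps>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the footprint within $\gamma$ on uncapacitated stars, and none achieves congestion $\gamma$ on all feasible instances on balanced trees of height two, where
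\begin{enumerate}
\item $\gamma=r^2-\eps$ for $r=2$ and for every fixed $r\ge4$;
\item $\gamma=(1+\sqrt2)^2-\eps$ for $r=3$, or $\gamma=9-\eps$ if the Unique Games Conjecture holds;
\item $\gamma=(1-\eps)\ln^2\tau$ for unrestricted replication.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be the size of a minimum vertex cover of $H$. We show that either algorithm yields a cover of size at most $\sqrt\gamma\,k$. We may assume that $k\ge2$ and $\gamma<\nu^2$, since the task is trivial otherwise. Then $\gamma k^2<b_1$.

In the footprint instance, a minimum cover gives footprint $k(k-1)$. A $\gamma$-approximate embedding thus has footprint below $b_1$ and transports no chunk. Its node set is a cover of some size $x\ge k$, and
\[
 \Big(\frac xk\Big)^2\le\frac{x(x-1)}{k(k-1)}\le\gamma .
\]

In the congestion instance with parameter $k$, place a minimum cover in each rack. The two top links have load $k^2$, and every other link has load at most $2k-1\le k^2$. So the instance is feasible. An embedding of congestion $\gamma$ transports no chunk, and hence consists of two covers whose sizes satisfy $x_1x_2\le\gamma k^2$. The smaller one has size at most $\sqrt\gamma\,k$. As $k$ is unknown, we try all values and keep the smallest cover found.

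The theorem follows from the results listed above. Doubling the number of types in the second instance changes $\ln\tau$ only by an additive constant.
\end{proof}

The footprint instance also shows why some freedom in the cluster size is needed. If exactly $k$ nodes are prescribed, the optimum is $k(k-1)$ when $H$ has a cover of size $k$, and at least $b_1$ otherwise. Since $b_1$ may be exponentially large, no polynomial ratio is then achievable unless $\mathrm P=\mathrm{NP}$, even for $r=2$.

\section{Approximation of problem without bandwidth constraints}\label{sec:uncap}

We first state two tools that all our algorithms share, in a form that allows capacities. Their proofs are in Section~\ref{sec:lemmas}. Define the \emph{width} of link $e$ as
\[
 w_e=\min\{\tau,\lfloor\capa(e)/b_1\rfloor\}.
\]
Every feasible embedding satisfies $f_e\le w_e$.

\begin{lemma}[Assignment Lemma]\label{lem:assign}
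Let $X\subseteq S$, and let $k_e\ge0$ be integers. Suppose that every type can send one unit, split arbitrarily, along paths from its replicas to $X$, such that every link $e$ carries at most $k_e$ units in each direction. Then one can compute in polynomial time an assignment to $X$ with $f_e\le k_e$ for all $e$, whose total path length is no larger.
\end{lemma}

With $|X|=1$ and $k_e=w_e$, this finds the best feasible embedding with one node, if there is one. All our algorithms include it among their candidates. We therefore assume from now on that an optimal embedding has at least two nodes.

A \emph{fractional embedding} consists of an integer $n\ge2$, a vertex $o$, a number $y_s\ge0$ for each server $s$, and a number $q_{\rho s}\ge0$ for each replica $\rho$ and server $s$. From now on, $A_e$ is the side of $e$ that faces away from $o$. Let $u_e$ be the largest integer $u\in[0,n/2]$ with $b_2u(n-u)\le\capa(e)$. Let $f_{es}$ be the sum of $q_{\rho s}$ over all replicas $\rho$ whose path to $s$ uses $e$. We require, for all $s$, $e$ and $c$,
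\begin{align}
 &y_s\le1,\qquad y(S)=n,\qquad y(A_e)\le u_e,\label{lp1}\\
 &\sum_{\rho\in c}\sum_{s'\in S}q_{\rho s'}=1,\qquad \sum_{\rho\in c}q_{\rho s}\le y_s,\label{lp2}\\
 &\sum_{s'\in S}f_{es'}\le w_e,\qquad f_{es}\le w_ey_s.\label{lp3}
\end{align}
Its transportation and inter-connect costs are
\[
 D=b_1\sum_{\rho,s}q_{\rho s}\dist(\rho,s),\qquad J=b_2I(y).
\]
By~\eqref{lp1}, $y$ is positive on at least two servers, so $J>0$.

\begin{lemma}[Relaxation Lemma]\label{lem:relax}
Let $0<\eps\le1$. In time $N^{O(1/\eps)}$ one can compute a list of fractional embeddings with the following property. For every feasible embedding with node set $X^*$, $|X^*|\ge2$, and footprint $F^*$, some entry satisfies $n=|X^*|$ and $D+J\le(1+\eps)F^*$, and has $y$ supported below the lowest common ancestor of $X^*$.
\end{lemma}

Each algorithm rounds every entry of the list, and returns the cheapest candidate that meets its congestion bound. In the analysis we fix an optimal embedding, with node set $X^*$, and the corresponding entry.

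Without capacities we also use a theorem of Kolen~\cite{kolen,hks} on uncapacitated facility location. Suppose that the clients and sites are vertices of a tree, opening costs are nonnegative, and service costs are proportional to distance. Consider the linear relaxation in which each client is served to total extent one, and by each site at most to the extent to which that site is open. Then this relaxation has an integral optimum, which can be found in polynomial time.

\medskip\noindent\textbf{Construction.}
For each type $c$, select a replica $\rho_c$ with $\sum_sq_{\rho_cs}\ge1/r$, and make it a client. Serving it from $s$ costs $b_1\dist(\rho_c,s)$. Opening server $s$ costs
\[
 \kappa\cdot\frac{\langle\one_{\{s\}},y\rangle}{I(y)},\qquad\text{where }\kappa=rJ+(r-1)D .
\]
Compute an optimal solution. Its open servers form $X$, and it assigns every selected replica to a node.

\medskip\noindent\textbf{Proof of correctness.}
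The opening costs are linear in $X$. They control the quadratic inter-connect cost through the following reverse Cauchy--Schwarz inequality, a standard property of metrics of negative type.

\begin{lemma}\label{lem:cs}
For $p,p'\in\mathbb R^S_{\ge0}$ we have $I(p)I(p')\le\langle p,p'\rangle^2$.
\end{lemma}

\begin{proof}
By homogeneity, assume $p(S)=p'(S)=1$. A link with $p(A_e)=a$ and $p'(A_e)=a'$ contributes
\[
 a(1-a')+a'(1-a)-a(1-a)-a'(1-a')=(a-a')^2\ge0
\]
to $2\langle p,p'\rangle-I(p)-I(p')$. Hence $2\langle p,p'\rangle\ge I(p)+I(p')\ge2\sqrt{I(p)I(p')}$.
\end{proof}

\begin{theorem}\label{thm:uncap}
Let $r\ge2$ and $0<\eps\le1$. On uncapacitated trees, an embedding of footprint at most $(1+\eps)r^2\,\OPT$ can be computed in time $N^{O(1/\eps)}$.
\end{theorem}

\begin{proof}
Open each server $s$ to extent $\min\{1,ry_s\}$, and serve $\rho_c$ from $s$ to extent $q_{\rho_cs}/\sum_{s'}q_{\rho_cs'}$. The latter is at most $\min\{1,rq_{\rho_cs}\}$, so by~\eqref{lp2} this is a fractional facility location solution. Its cost is at most $\kappa r+rD=r^2(J+D)$.

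Let $D'$ be the transportation cost of the computed embedding, and put $Z=\langle\one_X,y\rangle/I(y)$. By Kolen's theorem,
\begin{equation}\label{eq:ufl}
 \kappa Z+D'\le r^2(J+D).
\end{equation}
Since $2(r-1)\ge r$, we have
\[
 \kappa^2\ge r^2J^2+2r(r-1)JD\ge r^2J(J+D).
\]
Together with~\eqref{eq:ufl}, this gives $JZ\le r^2J(J+D)/\kappa\le\kappa$. By Lemma~\ref{lem:cs}, the inter-connect cost is
\[
 b_2I(\one_X)\le JZ^2\le\kappa Z .
\]
So the footprint is at most $\kappa Z+D'\le r^2(J+D)\le(1+\eps)r^2\,\OPT$.
\end{proof}

\section{Approximation of problem with bandwidth constraints}\label{sec:cap}

With capacities, a node close to a chunk is no longer enough: all chunks have to reach nodes simultaneously. Capacities also limit the number of nodes on each side of a link. We meet both demands with one rounding, which selects no replica until all nodes have been placed.

\medskip\noindent\textbf{Construction.}
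Let $\alpha=r+1$ and $\lambda=r+5$. We call $z_s=\alpha y_s$ the \emph{mass} of server $s$, and give mass zero to switches. The width of a path is the least width of its links, and is infinite for a path without links.
\begin{enumerate}
\item \emph{Bundles.} Process the tree bottom-up. Every vertex $v$ produces a \emph{remainder}, a subset of $S_v$ of mass less than $1$.
\begin{itemize}
\item A server $s$ with $0<z_s<1$ has remainder $\{s\}$. All other servers have empty remainder. If $z_s\ge1$, then $\{s\}$ is a \emph{bundle}, \emph{closed} at $s$.
\item A switch $v$ adds the remainders of its children, one at a time, to an initially empty set. Whenever the mass of this set is at least $1$, the set becomes a bundle closed at $v$, and a new set is started. The last, unfinished set is the remainder of $v$.
\end{itemize}
\item \emph{Nodes.} In each bundle, closed at $v$ say, choose as \emph{leader} a server whose path to $v$ has maximum width. Let $X$ be the set of leaders.
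\item \emph{Assignment.} Apply Lemma~\ref{lem:assign} with $k_e=\lambda w_e$.
\end{enumerate}

\noindent\textbf{Proof of correctness.}
The bundles are disjoint and have mass at least $1$. Those closed at switches have mass less than $2$. There is at least one bundle, because $z(S)=\alpha n\ge1$. Since a remainder is never split, the following holds.
\begin{quote}
$(*)$ For every vertex $v$, at most one bundle that meets $S_v$ is closed above $v$. Its intersection with $S_v$ is the remainder of $v$.
\end{quote}
We begin with the inter-connect.

\begin{lemma}\label{lem:inter}
We have $|X|\le\alpha n$, and the inter-connect puts load at most $\alpha^2\capa(e)$ on every link $e$. If $T$ is balanced, then $I(\one_X)\le\alpha^2I(y)+2\alpha I(\one_{X^*})$.
\end{lemma}

\begin{proof}
There are at most $z(S)=\alpha n$ bundles. Let $j$ of them be contained in $A_e$, so that $j\le z(A_e)$. By $(*)$, at most one further bundle meets $A_e$. If one does, then $j<z(A_e)$, since all members of a bundle have positive mass. Hence $\xi=|X\cap A_e|$ satisfies $\xi\le\lceil z(A_e)\rceil\le\alpha u_e\le\alpha n/2$. The inter-connect load is therefore at most
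\[
 b_2\,\xi(\alpha n-\xi)\le b_2\,\alpha^2u_e(n-u_e)\le\alpha^2\capa(e).
\]

Now let $T$ be balanced. Obtain $p$ from $z$ by moving the mass of each bundle to its leader. Then $p\ge\one_X$ and $p(S)=\alpha n$. By $(*)$ we have $p(S_v)\ge z(S_v)-1$, and hence $p(S_v)^2\ge z(S_v)^2-2z(S_v)$, for every vertex $v$.

The sets $S_v$ for the vertices $v$ at a fixed depth partition $S$. The links from these vertices to their parents contribute
\[
 (\alpha n)^2-\sum_vp(S_v)^2\le(\alpha n)^2-\sum_vz(S_v)^2+2\alpha n
\]
to $I(p)$. This is at most $2\alpha n$ more than their contribution to $I(z)=\alpha^2I(y)$.

Let $a$ be the lowest common ancestor of $X^*$. Depths up to that of $a$ contribute nothing to $I(p)$, because $p$ is supported on $S_a$. At each greater depth, no set $S_v$ contains all of $X^*$, so that depth contributes
\[
 \sum_v|X^*\cap S_v|\,|X^*\setminus S_v|\ge n
\]
to $I(\one_{X^*})$. Summing over these depths gives $I(\one_X)\le I(p)\le\alpha^2I(y)+2\alpha I(\one_{X^*})$.
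\end{proof}

It remains to show that the chunks can reach the leaders. Let $C$ be a connected set of vertices, and let $\partial C$ be the set of links from a vertex of $C$ to a child outside $C$. Put $w(\partial C)=\sum_{e\in\partial C}w_e$. For an integer $t\ge1$, the \emph{$t$-blocks} of $C$ are the components into which $C$ falls when all links of width less than $t$ are deleted. Writing $x^+=\max\{x,0\}$, define the \emph{excess} of $C$ as
\[
 \operatorname{ex}(C)=\sum_{t\ge1}\ \sum_{K\text{ a $t$-block of }C}\big(z(K)-1\big)^+ .
\]
If $C$ avoids $X$, all its vertices have mass less than $1$, so only finitely many terms are nonzero. The next lemma says that a set without nodes can have large excess only if it has wide downward exits.

\begin{lemma}\label{lem:excess}
If $C$ is connected and $C\cap X=\emptyset$, then $\operatorname{ex}(C)\le2w(\partial C)$.
\end{lemma}

\begin{proof}
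Let $K$ be a $t$-block with top vertex $v$. Let $d_t(K)$ be the number of links of $\partial C$ that have width at least $t$ and start in $K$.

Take a server $s\in K$ of positive mass that is not in the remainder of $v$. It belongs to a bundle closed at a vertex $v'$ on the path from $s$ to $v$. Thus $v'\in K$, and $v'$ is a switch because $s\notin X$. The path from $v'$ to $s$ has width at least $t$, and hence so does the path from $v'$ down to the leader. The leader is outside $C$, so this path leaves $C$ through one of the $d_t(K)$ links. By $(*)$, different bundles use different links.

So the servers of positive mass in $K$ are covered by the remainder of $v$ and at most $d_t(K)$ bundles of mass less than $2$. This gives $(z(K)-1)^+\le2d_t(K)$. When we sum over $K$ and $t$, each link $e\in\partial C$ is counted $w_e$ times.
\end{proof}

Conversely, a set of small excess cannot process much of its own data in the fractional embedding. This is the key inequality, and we prove it in Section~\ref{sec:lemmas}.

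\begin{lemma}[Locality Lemma]\label{lem:local}
Let $C$ be a connected set whose vertices all have mass less than $1$. For every set $P$ of replicas stored in $C$,
\[
 \sum_{\rho\in P}\ \sum_{s\in S\cap C}q_{\rho s}\le\frac{|P|+2\operatorname{ex}(C)}{\alpha}.
\]
\end{lemma}

Let $f_e^{\uparrow}$ be the sum of $q_{\rho s}$ over all pairs for which the path from $\rho$ to $s$ crosses $e$ towards the root. By~\eqref{lp3}, $f_e^\uparrow\le w_e$.

\begin{lemma}\label{lem:route}
All types can simultaneously send one unit each from their replicas to $X$, such that every link $e$ carries at most $\lambda f_e^\uparrow$ units upwards and at most $\lambda w_e$ units downwards.
\end{lemma}

\begin{proof}
Replace every link by two arcs with these capacities. Join a source to every type by an arc of capacity $1$. Add arcs of infinite capacity from each type to the servers of its replicas, and from $X$ to a sink. We show that every cut has capacity at least $\tau$.

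Take a cut of finite capacity, and let $U$ be the set of tree vertices on its source side. Then $U\cap X=\emptyset$. Let $\Gamma$ be the set of types all of whose replicas lie in $U$. Let $W^\uparrow$ be the sum of $f_e^\uparrow$ over the links from a vertex of $U$ to a parent outside $U$. Let $W^\downarrow$ be the sum of $w(\partial C)$ over the components $C$ of $U$. The capacity of the cut is at least
\[
 \tau-|\Gamma|+\lambda(W^\uparrow+W^\downarrow).
\]

In the fractional embedding, the types of $\Gamma$ send $|\Gamma|$ units, all starting in $U$. At most $W^\uparrow+W^\downarrow$ units leave the component in which they start. These types have at most $r|\Gamma|$ replicas. Applying Lemmas~\ref{lem:local} and~\ref{lem:excess} to every component, we see that at most $(r|\Gamma|+4W^\downarrow)/\alpha$ units stay in their component. Hence
\[
 |\Gamma|\le W^\uparrow+W^\downarrow+\frac{r|\Gamma|+4W^\downarrow}{\alpha}.
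\]
As $\alpha-r=1$ and $\alpha+4=\lambda$, this implies $|\Gamma|\le\lambda(W^\uparrow+W^\downarrow)$.
\end{proof}

\begin{theorem}\label{thm:cap}
Fix $r\ge2$. For every feasible instance, an embedding of congestion at most $(r+2)^2$ can be computed in polynomial time. If the tree is balanced, its footprint is at most $(r+2)^2\,\OPT$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:relax} with $\eps=\alpha^{-2}$. Decompose the flow of Lemma~\ref{lem:route} into simple paths, discarding cycles. These paths satisfy the hypothesis of Lemma~\ref{lem:assign}, so the last step of the construction succeeds, with $b_1f_e\le\lambda\capa(e)$. By Lemma~\ref{lem:inter}, the congestion is at most
\[
 \alpha^2+\lambda=r^2+3r+6\le(r+2)^2 .
\]

In a balanced tree, exactly half of the links on a path between two servers are crossed upwards. The transportation cost is therefore at most $2b_1\sum_e\lambda f_e^\uparrow=\lambda D$. Since $\lambda\le\alpha^2$, Lemma~\ref{lem:inter} bounds the footprint by
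\[
 \alpha^2(D+J)+2\alpha\,\OPT\le(\alpha^2+1+2\alpha)\,\OPT=(r+2)^2\,\OPT.\qedhere
\]
\end{proof}

\subsection{Problem with limited machines}\label{sec:limits}

A tenant may wish to limit both the size of the cluster and the work per machine. Suppose that a feasible embedding must also have at most $n_0$ nodes, and must assign at most $M_s$ types to a node on server $s$, for given integers $n_0$ and $0\le M_s\le\tau$. Let $\OPT$ refer to such embeddings.

\begin{corollary}\label{cor:limits}
Theorem~\ref{thm:cap} remains true in this setting. The computed embedding has at most $(r+1)n_0$ nodes, and assigns at most $(r+5)M_s$ types to a node on $s$.
\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{lem:relax}, try only $n\le n_0$ and add the valid constraints $\sum_\rho q_{\rho s}\le M_sy_s$. Before rounding, attach a new leaf $s'$ below every server $s$ by a link of width $M_s$. Move $y_s$ to $s'$, and extend to $s'$ all paths that end in $s$. The replicas stay at $s$. Then~\eqref{lp3} also holds on the new links.

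Lemmas~\ref{lem:assign} and~\ref{lem:excess}--\ref{lem:route} do not use that replicas are stored at leaves, so they apply to the extended tree. The same goes for the computation of the best one-node embedding. A leader $s'$ stands for a node on $s$, and receives at most $\lambda M_s$ types. Every path uses exactly one new link, as its last link. Costs are counted on the original links only, where the proofs of Lemma~\ref{lem:inter} and Theorem~\ref{thm:cap} are unchanged.
\end{proof}

\subsection{Problem with many replicas of each type}

When $r$ exceeds $\ln\tau$, it is better to round at random.

\medskip\noindent\textbf{Construction.}
Fix $0<\delta\le1/12$. In this subsection, let $\alpha$ be the least positive integer with $\tau\alpha\exp(1-\alpha)\le\delta$, and let $\lambda=\lceil2\alpha+\ln(|E|/\delta)\rceil$. Then $\alpha\le(1+\delta)\ln\tau+O_\delta(1)$.

Order the servers by a depth-first search from $o$, so that every $A_e$ is contiguous. In this order, give each server $s$ a half-open subinterval of $[0,\alpha n)$ of length $\alpha y_s$. For $i=1,\dots,\alpha n$ independently, draw a uniform point of $[i-1,i)$, and let $s_i$ be its server. Let $X$ be the set of drawn servers, and apply Lemma~\ref{lem:assign} with $k_e=\lambda w_e$.

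\medskip\noindent\textbf{Proof of correctness.}
Every draw offers service to the chunks in proportion to $q$. We show that with constant probability these offers serve all types, fit into the links, and are cheap.

\begin{theorem}\label{thm:many}
Fix $\eps>0$. For every feasible instance, on any tree and with any number of replicas, a randomized polynomial-time algorithm finds with probability at least $1/2$ an embedding with footprint at most $\big((1+\eps)\ln^2\tau+O_\eps(1)\big)\OPT$ and congestion at most $(1+\eps)\ln^2\tau+O_\eps(\log N)$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:relax} with accuracy $\delta$. Let $p_s$ be the number of times $s$ is drawn. Then $p\ge\one_X$, $p(S)=\alpha n$ and $\mathbb E\,p=\alpha y$. Since $\xi(\alpha n-\xi)$ is concave in $\xi$, we have $\mathbb E\,I(p)\le\alpha^2I(y)$.

The set $A_e$ occupies an interval of length at most $\alpha u_e$. Hence $p(A_e)\le\alpha u_e+1$, and $p(A_e)=0$ if $u_e=0$. For $u_e\ge1$, the inter-connect load on $e$ is thus at most
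\[
 b_2(\alpha u_e+1)(\alpha n-\alpha u_e)\le\alpha(\alpha+1)\capa(e).
\]

For every draw $i$ and replica $\rho$, send $q_{\rho s_i}/y_{s_i}$ units from $\rho$ to $s_i$. The cost $D'$ of this flow, at $b_1$ per unit and hop, has expectation $\alpha D$. We exclude three bad events.
\begin{itemize}
\item \emph{Some type sends less than one unit.} By~\eqref{lp2}, the amount $Y$ sent by one type is a sum of independent terms in $[0,1]$, and $\mathbb E\,Y=\alpha$. Hence $\Pr[Y\le1]\le\alpha\,\mathbb E\,\alpha^{-Y}\le\alpha\exp(1-\alpha)$. The event has probability at most $\delta$.
\item \emph{Some link $e$ carries more than $\lambda w_e$ units.} By~\eqref{lp3}, the flow $W$ on $e$ is a sum of independent terms in $[0,w_e]$, and $\mathbb E\,W\le\alpha w_e$. If $w_e=0$, then $W=0$. Otherwise $\mathbb E\exp(W/w_e)\le\exp(2\alpha)$, so $\Pr[W>\lambda w_e]\le\exp(2\alpha-\lambda)$. The event has probability at most $\delta$.
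\item \emph{$D'+b_2I(p)>(1+4\delta)\alpha^2(D+J)$.} By Markov's inequality, this has probability at most $1/(1+4\delta)\le1-3\delta$.
\end{itemize}
With probability at least $\delta$, none of them occurs. We then scale the flow of each type down to one unit, and Lemma~\ref{lem:assign} applies. The resulting embedding has congestion at most $\alpha(\alpha+1)+\lambda$ and footprint at most $(1+4\delta)(1+\delta)\alpha^2\,\OPT$. To finish, choose $\delta$ small enough in terms of $\eps$ and repeat the experiment $\lceil1/\delta\rceil$ times.
\end{proof}

\section{The Assignment, Relaxation and Locality Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:assign} (Assignment Lemma)]
Join a source to every type by an arc of capacity $1$. Add uncapacitated arcs from each type to the servers of its replicas, and from $X$ to a sink. These arcs have cost zero. Replace every link $e$ by two opposite arcs of capacity $k_e$ and cost $1$.

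By assumption there is a flow of value $\tau$. The capacities are integral, so we can compute an integral flow of value $\tau$ and minimum cost. It uses no link in both directions, and it decomposes into one path per type.
\end{proof}

The function $I$ is concave on vectors of fixed total mass, so a linear program cannot minimize it directly. We replace the term of every link by a tangent. All points of tangency can be read off from $O(1/\eps)$ nodes of $X^*$.

\begin{proof}[Proof of Lemma~\ref{lem:relax} (Relaxation Lemma)]
Let $k=\lceil4/\eps\rceil$. Enumerate all choices of an integer $2\le n\le|S|$, two vertices $o$ and $a$, and a sequence of $k$ servers, called \emph{landmarks}. Let $g_e$ be the number of landmarks in $A_e$, counted with multiplicity. Put $\theta_e=(g_e-1)^+n/k$ and
\[
 L_e(\xi)=\xi(n-\xi)+(\xi-\theta_e)^2=(n-2\theta_e)\xi+\theta_e^2 .
\]
Minimize $D+b_2\sum_eL_e(y(A_e))$ subject to \eqref{lp1}--\eqref{lp3} and $y_s=0$ for $s\notin S_a$. This is a linear program. If it is feasible, add an optimal solution to the list. Since $L_e(\xi)\ge\xi(n-\xi)$, the objective value is at least $D+J$.

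Now consider a feasible embedding with node set $X^*$. Take $n=|X^*|$, and let $a$ be the lowest common ancestor of $X^*$. Let $o$ be a centroid, that is, a vertex such that every component of $T-o$ contains at most $n/2$ nodes. Then $x_e=|X^*\cap A_e|\le n/2$, and feasibility gives $x_e\le u_e$. So the indicator vectors of the embedding satisfy all constraints.

Order $X^*$ by a depth-first search from $o$, and take as landmarks the nodes in positions $\lceil jn/k\rceil$ for $j=1,\dots,k$. The nodes of $A_e$ occupy consecutive positions $i+1,\dots,i+x_e$. Thus $g_e$ counts the multiples of $n/k$ in $(i,i+x_e]$, and $|g_e-x_ek/n|<1$. It follows that $0\le x_e-\theta_e\le\min\{x_e,2n/k\}$, and so
\[
 (x_e-\theta_e)^2\le\frac{2nx_e}{k}\le\frac4k\,x_e(n-x_e).
\]
Hence $L_e(x_e)\le(1+\eps)x_e(n-x_e)$ for every link, and the optimum of this linear program is at most $(1+\eps)F^*$.
\end{proof}

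For the Locality Lemma, we give every vertex a budget of one unit and divide it among the servers of $C$. Each server receives its full mass from itself. The division should vary as little as possible across wide links.

\begin{proof}[Proof of Lemma~\ref{lem:local} (Locality Lemma)]
We construct a vector $h(v)\in\mathbb R_{\ge0}^C$ for every $v\in C$. For a link $e=vv'$ inside $C$, write $\Delta_{es}=|h_s(v)-h_s(v')|$. The vectors will satisfy
\begin{equation}\label{eq:pot}
 h_v(v)\ge z_v,\qquad\|h(v)\|_1\le1,\qquad
 \sum_{e\text{ inside }C}w_e\sum_{s\in C}\Delta_{es}=2\operatorname{ex}(C).
\end{equation}

Start with the vertices of $C$, no links, and $h(v)=z_v\one_{\{v\}}$. Insert the links inside $C$ in order of nonincreasing width. We maintain the following invariant: for every current component $K$ and every $v\in K$, the vector $h(v)$ is supported on $K$ and has norm $m(K)=\min\{1,z(K)\}$.

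Suppose that the link $v_1v_2$ joins components $K_1\ni v_1$ and $K_2\ni v_2$. Put $m_i=m(K_i)$ and $m=\min\{1,m_1+m_2\}=m(K_1\cup K_2)$. Using the old values of $h(v_1)$ and $h(v_2)$, add
\[
 \frac{m-m_1}{m_2}\,h(v_2)\ \text{ to every vector of }K_1,\qquad
 \frac{m-m_2}{m_1}\,h(v_1)\ \text{ to every vector of }K_2 ,
\]
where $0/0$ is read as $0$. This preserves the invariant. Both coefficients lie in $[0,1]$, and the two old vectors have disjoint supports. So after the update,
\[
 \|h(v_1)-h(v_2)\|_1=\big(m_1-(m-m_2)\big)+\big(m_2-(m-m_1)\big)=2(m_1+m_2-m).
\]
Later steps add the same vector to both ends of this link, so the difference never changes again.

The number $m_1+m_2-m$ is exactly the amount by which this step increases the sum of $z(K)-m(K)=(z(K)-1)^+$ over all components. That sum is initially zero. When precisely the links of width at least $t$ have been inserted, the components are the $t$-blocks. Therefore
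\[
 \sum_{e\text{ inside }C:\ w_e\ge t}\ \sum_{s\in C}\Delta_{es}=2\sum_{K\text{ a $t$-block of }C}(z(K)-1)^+ .
\]
Summing over $t\ge1$ proves the equality in~\eqref{eq:pot}. The two inequalities hold because coordinates never decrease and by the invariant.

Now let $\rho\in P$ and $s\in S\cap C$ with $q_{\rho s}>0$. Then $z_s>0$ by~\eqref{lp2}. The path from $\rho$ to $s$ lies inside $C$, so
\[
 z_s\le h_s(s)\le h_s(\rho)+\sum_{e\text{ on this path}}\Delta_{es}.
\]
Multiply by $q_{\rho s}/z_s$ and sum over all such pairs. By~\eqref{lp2} and~\eqref{lp3}, we have $q_{\rho s}/z_s\le1/\alpha$ and $f_{es}/z_s\le w_e/\alpha$. With~\eqref{eq:pot} we obtain
\[
 \sum_{\rho\in P}\sum_{s\in S\cap C}q_{\rho s}
 \le\frac1\alpha\sum_{\rho\in P}\|h(\rho)\|_1+\frac1\alpha\sum_{e\text{ inside }C}w_e\sum_{s\in C}\Delta_{es}
 \le\frac{|P|+2\operatorname{ex}(C)}{\alpha}.\qedhere
\]
\end{proof}

\section{Related Work}

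Virtual clusters were introduced by Ballani et al.~\cite{oktopus}. Without input data, a clique can be embedded in a tree with minimum congestion by dynamic programming~\cite{dutta}. For general virtual networks, exact algorithms on trees~\cite{figiel} and strong inapproximability results~\cite{rost} are known. The work closest to ours is that of Fuerst, Pacut and Schmid~\cite{source} and its continuation~\cite{icnp,tcs}, which separates the polynomial from the NP-hard variants of replica-aware embedding with a prescribed number of nodes. We are not aware of earlier approximation guarantees for replica-aware clusters of flexible size.

With one replica per type and a linear cost for nodes, our problem becomes facility location on trees~\cite{kolen,hks} or, with link capacities, a form of simultaneous source location~\cite{andreev}. Selecting a replica of weight at least $1/r$ is Hochbaum's rounding for covering problems~\cite{hochbaum}. Chandrasekaran, Chekuri and Kulkarni~\cite{cck} delete vertices so that the remaining graph has an orientation of low indegree, losing a factor $\alpha>2$ in cost and $\alpha/(\alpha-2)$ in the degrees. The final computation in Lemma~\ref{lem:route} follows the same trade-off. Lemmas~\ref{lem:excess} and~\ref{lem:local} make it available when chunks must cross many shared links and end at a chosen node.

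Several other ingredients adapt known ideas. Guessing a few quantiles to approximate a sum of pairwise distances is in the spirit of the approximation scheme of Bender et al.~\cite{bender} for processor allocation. Cevallos, Eisenbrand and Zenklusen~\cite{cez} use the concavity of such sums in metrics of negative type for maximization. The vectors in the Locality Lemma form a fractional multiway cut in the style of C\u{a}linescu, Karloff and Rabani~\cite{ckr}, built in the order of Kruskal's algorithm. Theorem~\ref{thm:many} applies standard randomized rounding to our relaxation.

\section{Summary and Conclusion}

If the provider chooses the cluster size, the approximability of replica selection is governed by the square of the replication factor. Without capacities the threshold is exactly $r^2$, assuming $\mathrm P\ne\mathrm{NP}$ and, for $r=3$, the Unique Games Conjecture. Under the same assumptions, the threshold with capacities lies between $r^2$ and $(r+2)^2$. This holds for congestion on all trees, and for congestion and footprint together on balanced trees. We have not closed this lower-order gap, and we do not know whether the footprint bound of Theorem~\ref{thm:cap} extends to unbalanced trees.

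\end{document}
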